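# Asymptotic Limits of Loss-Based Neighborhood Selection in Just-in-Time Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** The neighborhood of a Just-in-Time model can be chosen by following the local least squares loss as records are added. We determine the best worst-case rates attainable by any rule that sees only this loss curve. The design is a regular grid, the Hölder smoothness is at most four, and the noise is i.i.d. with an exponential moment and a log-density with bounded second derivative. In this setting the loss curve permits adaptation to unknown smoothness, up to logarithmic factors, if and only if the noise distribution is *not* symmetric. One rule, which needs only a bound on the noise scale, attains the optimal rates in both cases within a factor $\log^2N$. This factor is shown to be necessary for a scalar regressor and Gaussian noise of unknown variance, over a range of rates and smoothness values.

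**Keywords:** Non-parametric identification, Adaptive estimation, Recursive residuals

## 1. INTRODUCTION

Suppose that a database holds $N$ records
$$y_k=m(\varphi_k)+e_k,\qquad \varphi_k\in\mathbb R^n, \tag{1}$$
where the errors are i.i.d. with mean zero and variance $\lambda>0$. A Just-in-Time model predicts $m$ at an operating point, here the origin, by a weighted average of the $M$ nearest outputs. In (Stenman *et al.*, 1997), the Hessian and the noise variance that enter the weights come from a quadratic least squares fit. The size $M$ minimizes the final prediction error
$$V_M\,\frac{1+d/M}{1-d/M}, \tag{2}$$
where $V_M$ is the mean squared residual of the fit and $d$ is its number of parameters. For $n=1$ and known Hessian, these authors obtain the mean square error rate $N^{-4/5}$, and they expect larger neighborhoods to give faster rates.

The criterion (2) is unusual in that the model stays fixed while the data set grows. Whatever penalty is used, the data enter only through the *loss curve* $(V_1,\dots,V_N)$. This raises a question that appears not to have been studied: *does the loss curve contain enough information to find a good neighborhood?*

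The answer depends on the symmetry of the noise. Put $\kappa=4$ if $e_k$ and $-e_k$ have the same distribution, and $\kappa=2$ otherwise. Consider all rules based on the loss curve whose mean square error at $m=0$ is $O(N^{-\gamma})$. Under the design and noise assumptions of Section 2, and for $2s/(2s+n)\le\gamma\le 8/(8+n)$, their smallest worst-case error over functions of smoothness $s$ has the exact order
$$\rho_N=\min\left\{N^{-2s(1-\gamma)/n},\ \Big(\frac{\log N}{N}\Big)^{2s/(\kappa s+n)}\right\}. \tag{3}$$

For example, let $n=1$ and require the optimal rate $N^{-8/9}$ for functions with four bounded derivatives. With Gaussian noise, the best possible guarantee for two bounded derivatives is then $N^{-4/9}$, which a fixed neighborhood already gives. With asymmetric noise it is $(\log N/N)^{4/5}$, which no estimator of any kind can improve under the same requirement.

Section 2 fixes the assumptions and reviews earlier work. Section 3 describes the estimator and its loss curve. The rate (3) is established in Section 4, and Section 5 treats an unknown noise distribution.

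## 2. NON-PARAMETRIC ADAPTATION

Enumerate $\mathbb Z^n$ as $z_1=0,z_2,z_3,\dots$ by nondecreasing Euclidean norm, with $z_{2j+1}=-z_{2j}$. The design is $\varphi_k=N^{-1/n}z_k$, so that $|\varphi_k|\asymp(k/N)^{1/n}$ for $k\ge2$. The neighborhoods $\Omega_M=\{\varphi_1,\dots,\varphi_M\}$, $M\le N$, grow by one record at a time.

The Hölder class $\Sigma(s,L)$ is defined on a fixed ball containing the design. Its members have all derivatives of orders $0,\dots,\lceil s\rceil-1$ bounded by $L$, and those of the last order are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. We write $\mathrm{MSE}(m)=E_m(\hat m-m(0))^2$.

Two assumptions on a generic error $e$ will be used:

- **(A1)** $E\exp(|e|/\sigma)\le2$ for some $\sigma>0$.
- **(A2)** $e$ has a density $\exp(-\psi)$ with $\psi\in C^2(\mathbb R)$ and $|\psi''|\le B$.

Both hold for Gaussian and logistic noise, and for finite location mixtures of a Gaussian. Our upper bounds need only (A1).

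All bounds are asserted for sufficiently large $N$. Positive constants $c,C$ may depend on the fixed parameters and on the noise distribution, but not on $N$, on running indices, or on $m\in\Sigma(s,L)$. In the lower bounds, $\eta$ is a small constant that is chosen last. For $\kappa=2,4$, put
$$N_\kappa=N(\log N/N)^{n/(\kappa s+n)},\qquad\text{so that}\quad N_\kappa(N_\kappa/N)^{\kappa s/n}=\log N. \tag{4}$$

The benchmark for unrestricted estimators is classical (Stone, 1980; Lepski, 1990; Brown and Low, 1996). We recall its proof because the construction is needed later.

**Proposition 2.1.** Assume (A1) and (A2), and let $\hat m$ be any estimator. Then:

- (a) $\sup_{\Sigma(s,L)}\mathrm{MSE}\ge cN^{-2s/(2s+n)}$.
- (b) If $\mathrm{MSE}(0)=O(N^{-\gamma})$ with $\gamma>2s/(2s+n)$, then $\sup_{\Sigma(s,L)}\mathrm{MSE}\ge c(\log N/N)^{2s/(2s+n)}$.

**Proof** Let $\Psi$ be smooth and even, with values in $[0,1]$, equal to one for $|u|\le1$ and to zero for $|u|\ge2$. For $2\le K\le N$ and a small constant $c_0$, the function
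$$m_K(x)=\delta\,\Psi(x/|\varphi_K|),\qquad \delta=c_0(K/N)^{s/n}, \tag{5}$$
lies in $\Sigma(s,L)$. It is constant on $\Omega_K$ and vanishes at $\varphi_k$ for $k>CK$.

Let $D$ denote Kullback–Leibler divergence. Since $E\psi'(e)=0$,
$$D\big(\text{law of }e+a\,\|\,\text{law of }e\big)=E[\psi(e+a)-\psi(e)]\le Ba^2/2. \tag{6}$$
Hence $D(P_{m_K}\|P_0)\le CK\delta^2$. For $K=\lfloor\eta N^{2s/(2s+n)}\rfloor$ this is at most $C\eta$, and (a) follows from Pinsker's inequality.

For (b), take $K=\lfloor\eta N_2\rfloor$, so that the divergence is at most $C\eta\log N$. The event $A=\{\hat m\ge\delta/2\}$ has $P_0(A)\le N^{-c}$, with $c$ independent of $\eta$. The standard inequality
$$P(A)\log\frac1{Q(A)}\le D(P\|Q)+\log2 \tag{7}$$
gives $P_{m_K}(A)\le1/2$ for small $\eta$. Thus $\mathrm{MSE}(m_K)\ge\delta^2/8$. $\square$

The rate in (b) is attained by comparing the *estimates* from different neighborhoods (Lepski, 1990; Goldenshluger and Nemirovski, 1997). Pointwise adaptation has also been obtained by comparing the loss on a cell with the losses of separate fits on its two parts (Chatterjee *et al.*, 2024; Xu *et al.*, 2026). These methods use more than the nested losses $V_M$. The residual squares criterion of (Fan and Gijbels, 1995), used at one point with a uniform kernel, is of the kind studied here.

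The closest lower bound is Corollary 2.5 of (Blanchard *et al.*, 2018). It concerns residual-based stopping times in a Gaussian sequence model under a global loss. Like (3), it is the minimum of a non-adaptive rate and the size of a signal that can be hidden from the residuals. We follow their plan of first constraining the selected index and then hiding a signal. A residual-based choice of one global number of neighbors is analyzed in (Averyanov and Celisse, 2020). Our bounds concern the error at a point and arbitrary functions of the whole loss curve. To the best of our knowledge, the dependence on symmetry has no counterpart in this literature.

## 3. LOSS RULES FOR JUST-IN-TIME MODELS

Fix $M_0>d$ such that $\Omega_{M_0}$ determines a quadratic polynomial. For $M\ge M_0$, let
$$\hat p_M(x)=\sum_{i\le M}\ell_M(x,\varphi_i)\,y_i$$
be the quadratic least squares fit on $\Omega_M$, with Hessian $\hat{\mathcal H}_M$. Put $\hat\beta_i=\frac12\varphi_i^T\hat{\mathcal H}_M\varphi_i$ and $\hat\lambda_M=V_M/(1-d/M)$. The Just-in-Time estimate on the same neighborhood is $\hat m_M=\sum_{i\le M}w_iy_i$, where $w$ minimizes
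$$(\hat\beta^Tw)^2+\hat\lambda_M\,w^Tw\qquad\text{subject to}\quad\sum_i w_i=1,\quad\sum_i w_i\varphi_i=0. \tag{8}$$
If $\hat\lambda_M=0$, we take $w_i=\ell_M(0,\varphi_i)$.

A *loss rule* is any measurable map
$$\hat M=\hat M(V_1,\dots,V_N)\in\{M_0,\dots,N\},$$
and its estimate is $\hat m=\hat m_{\hat M}$. The map may depend on $N$ and, until Section 5, on the noise distribution. Adding a constant to all outputs leaves $\hat M$ unchanged and adds that constant to $\hat m$.

Let $v(u)$ be the vector of monomials of degree at most two. Then
$$M\ell_M(x,x')=v(x/|\varphi_M|)^T\,\Gamma_M^{-1}\,v(x'/|\varphi_M|),$$
where $\Gamma_M$ is the average of $vv^T$ over the points $z_i/|z_M|$, $i\le M$. This matrix does not depend on $N$, and it converges to the average of $vv^T$ over the unit ball. For $x=0$ the limiting kernel is $\frac{n+2}4\big(n+2-(n+4)|u|^2\big)$. Therefore
$$|\ell_M(x,\varphi_i)|\le \frac CM\quad(i\le M,\ |x|\le|\varphi_{M+1}|),\qquad g_k:=\ell_k(0,\varphi_k)\sim-\frac{n+2}{2k}. \tag{9}$$

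Split the prediction errors and the estimation errors into their means and their random parts:
$$\varepsilon_k:=y_k-\hat p_{k-1}(\varphi_k)=\mu_k+e_k-\xi_k,\qquad \hat p_M(0)-m(0)=b_M+\zeta_M.$$
Here $\xi_k=\sum_{i<k}\ell_{k-1}(\varphi_k,\varphi_i)e_i$ and $\zeta_M=\sum_{i\le M}\ell_M(0,\varphi_i)e_i$. The first part of the next lemma is the usual recursive residual identity (Brown *et al.*, 1975).

**Lemma 3.1.** For $k>M_0$ we have $\ell_k(\varphi_k,\varphi_k)<1$ and
$$kV_k-(k-1)V_{k-1}=\big(1-\ell_k(\varphi_k,\varphi_k)\big)\varepsilon_k^2,\qquad b_k-b_{k-1}=g_k\mu_k. \tag{10}$$
For $M\ge M_0$,
$$\big(\hat m_M-\hat p_M(0)\big)^2\le CM^{-2}\sum_{i\le M}y_i^2. \tag{11}$$
If $m\in\Sigma(s,L)$ with $s\le4$, then
$$|\mu_k|\le C(k/N)^{\min(s,3)/n},\qquad |b_M|\le C(M/N)^{s/n}\quad\text{for odd }M. \tag{12}$$

**Proof** Replacing $y_k$ by $\hat p_{k-1}(\varphi_k)$ makes the fit on $\Omega_k$ equal to $\hat p_{k-1}$. By linearity, $\hat p_k=\hat p_{k-1}+\ell_k(\cdot,\varphi_k)\varepsilon_k$, which gives the recursion for $b_k$.

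The new residual vector is the old one, padded with a zero, plus $\varepsilon_k$ times the residual of the $k$th unit vector. These two vectors are orthogonal, which gives the recursion for $V_k$. The residual of the unit vector is nonzero, since no nonzero quadratic vanishes on $\Omega_{k-1}$.

By the Lagrange conditions for (8), $w_i$ is a quadratic polynomial in $\varphi_i$. Hence
$$\hat m_M=\sum_i w_i\hat p_M(\varphi_i)=\hat p_M(0)+\hat\beta^Tw.$$
The weights $\ell_M(0,\varphi_i)$ are feasible in (8) and orthogonal to $\hat\beta$. Thus $(\hat\beta^Tw)^2\le C\hat\lambda_M/M$, and (11) follows.

Finally, (12) follows from Taylor's formula and (9), since the fit reproduces quadratics. For odd $M$ the set $\Omega_M$ is symmetric, so the cubic term does not contribute to $b_M$. $\square$

By (10), the loss curve records the magnitudes $|\varepsilon_k|$, whereas the bias is a sum of their *signed* means. The rates below are determined by how much the magnitudes reveal about these means.

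We also need bounds on the random parts. Under (A1), Bernstein's inequality (Vershynin, 2018, Section 2.8) shows that for each fixed vector $\alpha$,
$$\Big|\sum_i\alpha_ie_i\Big|\le C\big(\|\alpha\|_2\sqrt{\log N}+\|\alpha\|_\infty\log N\big) \tag{13}$$
with probability at least $1-N^{-7}$. Consequently, with probability at least $1-N^{-5}$,
$$\max_k|e_k|\le C\log N,\qquad |\xi_k|+|\zeta_k|\le C\sqrt{(\log N)/k}\quad(\log N\le k\le N). \tag{14}$$
The constants here depend only on $\sigma$ and $n$. Also, $E\xi_k^{2p}\le Ck^{-p}$ for $p=1,2,4$.

## 4. ASYMPTOTIC PROPERTIES OF LOSS RULES

We begin with the lower bound. For symmetric noise, the distribution of $|e+a|$ changes only to second order in $a$. This degeneracy is familiar from mixture models (Chen, 1995). The first lemma transfers it to the dependent sequence $|\varepsilon_k|$.

For $M_0\le K\le N$, let $P_{m,K}$ be the law of
$$O_K=(y_1,\dots,y_K,|\varepsilon_{K+1}|,\dots,|\varepsilon_N|),$$
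and let $Q_{m,K}$ be the law of $(y_1,\dots,y_K,|e_{K+1}|,\dots,|e_N|)$. By (10), $O_K$ determines the whole loss curve. It also determines $\hat m_M$ for $M\le K$.

**Lemma 4.1.** For symmetric noise satisfying (A1) and (A2),
$$D(P_{m,K}\|Q_{m,K})\le C\Big(\frac1K+\sum_{k>K}\mu_k^4\Big).$$

**Proof** The density of $|e+a|$ is $q_a(r)=\exp(-\psi(r-a))+\exp(-\psi(r+a))$, $r>0$. Taylor's formula gives
$$\exp(-Ba^2/2)\cosh(a\psi'(r))\le\frac{q_a(r)}{q_0(r)}\le \exp(Ba^2/2)\cosh(a\psi'(r)).$$
Integrating the left inequality against $q_0$, with $a=2$, yields $\int q_0\cosh^2\psi'\le \exp(2B)$.

For $|a|\le1$ we have $\cosh(at)-1\le a^2(\cosh t-1)$, and hence $|q_a/q_0-1|\le Ca^2\cosh\psi'$. Bounding $D$ by the $\chi^2$ divergence gives $D(q_a\|q_0)\le Ca^4$. For $|a|>1$, the same bound follows from (6) and the data processing inequality.

Given $y_1,\dots,y_{k-1}$, the variable $|\varepsilon_k|$ has density $q_{\mu_k-\xi_k}$. Given only the preceding coordinates of $O_K$, its density is a mixture of these. The chain rule and the convexity of $D$ therefore give
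$$D(P_{m,K}\|Q_{m,K})\le\sum_{k>K}E\,D(q_{\mu_k-\xi_k}\|q_0)\le C\sum_{k>K}(\mu_k^4+k^{-2}). \tag{15}$$
This proves the lemma. $\square$

A rule might try to select a small neighborhood on which the estimate happens to be accurate. The next lemma excludes this.

**Lemma 4.2.** Under the same assumptions, a loss rule with $\mathrm{MSE}(0)=O(N^{-\gamma})$ satisfies
$$P_0(\hat M\le K)\le C\big(K^{-1/2}+(KN^{-\gamma})^{1/3}\big).$$

**Proof** Let $A=\{\hat M\le K\}$ and $t>0$. We compare the constant functions $0$ and $2t$, for which all $\mu_k$ vanish. Passing through $Q_{0,K}$ and $Q_{2t,K}$, and using Lemma 4.1, (6) and Pinsker's inequality, we find
$$\|P_{0,K}-P_{2t,K}\|_{\mathrm{TV}}\le C(K^{-1/2}+t\sqrt K).$$
The event $A\cap\{\hat m\le t\}$ is determined by $O_K$. Since $\hat M$ is invariant and $\hat m$ is equivariant under shifts,
$$P_0(A,\,-t<\hat m\le t)=P_0(A,\,\hat m\le t)-P_{2t}(A,\,\hat m\le t)\le C(K^{-1/2}+t\sqrt K).$$
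Moreover, $P_0(|\hat m|\ge t)\le CN^{-\gamma}/t^2$. Choose $t=K^{-1/2}(KN^{-\gamma})^{1/3}$. $\square$

**Proposition 4.3.** Let $s,L>0$ and $0<\gamma\le1$. Assume that:

- (i) The noise satisfies (A1) and (A2).
- (ii) $\hat M$ is a loss rule with $\mathrm{MSE}(0)=O(N^{-\gamma})$.

Then, with $\rho_N$ as in (3),
$$\sup_{m\in\Sigma(s,L)}\mathrm{MSE}(m)\ge c\rho_N.$$

**Proof** Proposition 2.1 covers the cases $\gamma\le2s/(2s+n)$ and $\kappa=2$. Assume therefore that $\gamma>2s/(2s+n)$ and that the noise is symmetric. Take $m=m_K$ from (5), with
$$K=\lfloor\eta\min(N^\gamma,N_4)\rfloor.$$
For fixed $\eta$ we have $\delta^2\asymp\rho_N$, and $K\delta^2$ exceeds a positive power of $N$.

*Large neighborhoods miss the bump.* By (9), $|E\hat p_M(0)|\le C\delta K/M$. Choose an integer $\Lambda$, independent of $\eta$, such that this is at most $\delta/4$ for $M>\Lambda K$, and require $\eta\le1/\Lambda$. By (11) and (14), with probability tending to one,
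$$|\hat m_M|\le\delta/4+CK^{-1/2}\log N\le\delta/2\qquad\text{for all }M>\Lambda K.$$
Since $m(0)=\delta$, it suffices to show that $A=\{\hat M\le\Lambda K\}$ has $P_m(A)\le1/2$.

*The rule selects a large neighborhood.* Since $m$ is constant on $\Omega_K$, it does not affect $V_1,\dots,V_K$. Hence $\pi:=Q_{m,K}(A)=Q_{0,K}(A)$. By Lemmas 4.1 and 4.2,
$$\pi\le P_0(A)+CK^{-1/2}\le C\big(K^{-1/2}+(KN^{-\gamma})^{1/3}\big).$$
By (9), $|\mu_k|\le C\delta K/k$ for $k>K$. Lemma 4.1 and (7) then give
$$P_m(A)\log(1/\pi)\le C(1+K\delta^4).$$

If $\gamma\le4s/(4s+n)$, then $K\delta^4\le C$ and $\pi\le C\eta^{1/3}+o(1)$. If $\gamma>4s/(4s+n)$, then $K\delta^4\le C\eta\log N$ and $\pi\le N^{-c}$. None of these constants depends on $\eta$. In both cases, a small $\eta$ gives $P_m(A)\le1/2$. $\square$

Proposition 4.3 remains true if (8) uses the *true* Hessian and noise variance. All functions in the proofs have zero Hessian at the origin. The weights are then those of a local linear fit, which are bounded by $C/M$, and the argument goes through.

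We now construct a matching rule. Put
$$M_j=2^j+1,\qquad I_j=\{M_{j-1}+1,\dots,M_j\},\qquad \tau_j=\sqrt{2^{-j}\log N}.$$
Let $j_0$ be the smallest integer with $2^{j_0}\ge\log^5N$, and $J$ the largest with $M_J\le N^\gamma$. For $j_0\le j\le J$, define the block average
$$\langle x\rangle_j=\sum_{k\in I_j}g_kx_k\Big/\sum_{k\in I_j}g_k.$$
By (9), its weights are positive and at most $C2^{-j}$. By (9) and (10),
$$|b_{M_j}-b_{M_{j-1}}|\asymp|\langle\mu\rangle_j|. \tag{16}$$

Introduce the vectors
$$S_j=\Big(\langle\varepsilon^2\rangle_j,\ \big(\langle\cos(\varepsilon/l)\rangle_j\big)_{l=1}^N\Big),\qquad S=\Big(\lambda,\ \big(E\cos(e/l)\big)_{l=1}^N\Big),$$
and put $T_j=\|S_j-S\|_\infty$. Only even functions of $\varepsilon_k$ occur, so $S_j$ can be computed from the loss curve. For the analysis, let $\delta_j=(2^j/N)^{s/n}$.

**Lemma 4.4.** Assume (A1), and let $m\in\Sigma(s,L)$ with $s\le4$. There is a constant $C_0$, depending only on $\sigma$ and $n$, such that the following hold for all $j_0\le j\le J$ with probability at least $1-N^{-4}$:

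- (a) $T_j\le C_0\tau_j+C\delta_j$. If $\kappa=4$ and $s\le3$, then also $T_j\le C_0\tau_j+C\delta_j^2$.
- (b) $|b_{M_j}-b_{M_{j-1}}|\le C(T_j+\tau_j)^{2/\kappa}$.

**Proof** Write $U_j=\langle\mu^2\rangle_j$, and note that $\tau_j\le\log^{-2}N$. With the stated probability, (14) holds together with the following bounds for all $j$ and all $l\le N$:
$$\begin{aligned}
|\langle e^2\rangle_j-\lambda|&\le C(\tau_j+\tau_j^2\log^2N)\le C\tau_j,\\
|\langle e\mu\rangle_j|&\le C\sqrt{U_j}\,2^{-j/2}\log N\le U_j/8+C\tau_j,\\
\big|\big\langle\cos\tfrac{e+\mu}{l}-E\cos\tfrac{e+\mu}{l}\big\rangle_j\big|&\le C\tau_j.
\end{aligned}$$
The first is Bernstein's inequality for $e_k^2$ truncated at $C\log^2N$. The second is (13), and the third is Hoeffding's inequality. Their constants depend only on $\sigma$ and $n$.

On $I_j$ we have $|\xi_k|\le C\tau_j$. Replacing $e+\mu$ by $\varepsilon$ thus changes the averages of cosines by at most $C\tau_j$. It changes the average of squares by at most $C\tau_j(1+\sqrt{U_j})\le U_j/4+C\tau_j$. Expanding the cosine to first order in $\mu_k$, we obtain
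$$\big|\langle\varepsilon^2\rangle_j-\lambda-U_j\big|\le U_j/2+C_0\tau_j, \tag{17}$$
$$\Big|\langle\cos(\varepsilon/l)\rangle_j-E\cos(e/l)+\frac{E\sin(e/l)}{l}\,\langle\mu\rangle_j\Big|\le U_j/2+C_0\tau_j. \tag{18}$$

Hence $T_j\le C_0\tau_j+\frac32U_j+|\langle\mu\rangle_j|$, and the last term is absent for symmetric noise. Part (a) now follows from (12) and (16).

By (17), $\langle\mu\rangle_j^2\le U_j\le C(T_j+\tau_j)$. With (16), this is (b) for $\kappa=4$.

For asymmetric noise, the function $\omega\mapsto E\sin(\omega e)$ is not identically zero. By (A1) it is analytic in a strip around the real axis, so it is nonzero at $1/l$ for some fixed integer $l$. For this $l$, (18) gives
$$|\langle\mu\rangle_j|\le C(T_j+U_j+\tau_j)\le C(T_j+\tau_j).$$
With (16), this is (b) for $\kappa=2$. $\square$

**Proposition 4.5.** Assume that:

- (i) The noise satisfies (A1), and $0<\gamma\le8/(8+n)$.
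- (ii) $\hat M=M_{\hat\jmath}$, where $\hat\jmath$ is the largest $j\in[j_0,J]$ such that $T_i\le(C_0+1)\tau_i$ for all $j_0<i\le j$.

Then, for every $0<s\le4$ and $L>0$,
$$\sup_{m\in\Sigma(s,L)}\mathrm{MSE}(m)\le C(N^{-\gamma}+\rho_N).$$
In particular, taking $s=4$ gives $\mathrm{MSE}(0)=O(N^{-\gamma})$.

**Proof** Let $G$ be the event of Lemma 4.4. By (9) and (11), $|\hat m|\le C\max_k|y_k|$, and the right side has fourth moment $O(N)$. By the Cauchy–Schwarz inequality, the complement of $G$ contributes $O(N^{-3/2})$ to the error.

*Variance.* Let $j_1$ be the largest $j\le J$ for which the term $C\delta_j$ in Lemma 4.4(a) is at most $\tau_j$. Then $2^{j_1}\asymp\min(N^\gamma,N_2)$, and $\hat\jmath\ge j_1$ on $G$. By (9) and (11),
$$E\big[(\hat m-m(0)-b_{\hat M})^2\,1_G\big]\le\sum_{j=j_1}^JE(\hat m_{M_j}-m(0)-b_{M_j})^2\le C2^{-j_1}. \tag{19}$$
This is $O(N^{-\gamma}+N^{-2s/(2s+n)})$. If $\gamma\le2s/(2s+n)$, the first term dominates. Otherwise the second term is at most $\rho_N$.

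*Bias.* Let $j_2$ be the largest integer with $2^{j_2}\le N_\kappa$. By (4),
$$\delta_{j_2}\asymp\tau_{j_2}^{2/\kappa},\qquad \delta_{\min(J,j_2)}^2\asymp\rho_N.$$
If $\hat\jmath\le j_2$, then (12) gives $b_{\hat M}^2\le C\rho_N$. If $\hat\jmath>j_2$, then $j_2<J$, and on $G$ Lemma 4.4(b) gives
$$|b_{\hat M}|\le|b_{M_{j_2}}|+C\sum_{j>j_2}\tau_j^{2/\kappa}\le C\delta_{j_2}\le C\sqrt{\rho_N}.$$
This completes the proof. $\square$

For $\gamma\ge2s/(2s+n)$ we have $N^{-\gamma}\le\rho_N$. Propositions 4.3 and 4.5 therefore establish the exact order (3), and the optimal rule uses neither $s$ nor $L$. Under (A1) and (A2), there are three consequences.

- **Asymmetric noise.** The rule with $\gamma=8/(8+n)$ attains the minimax rate for $s=4$, and the bound of Proposition 2.1(b) for every $s<4$. Restricting the selection to the loss curve costs at most a constant factor.
- **Symmetric noise.** A loss rule that is minimax up to logarithms for one smoothness loses a power of $N$ for every smaller smoothness. For $n=1$, any polynomial improvement on $N^{-4/5}$, even at $m=0$ alone, forces a worst-case rate polynomially slower than $N^{-4/5}$ on $\Sigma(2,L)$.
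- **Adding noise can help.** Suppose that the noise is Gaussian. Add to the stored outputs an independent i.i.d. sequence of bounded variables with mean zero and nonzero third moment. The new noise is asymmetric and satisfies (A1). In the example of Section 1, the attainable rate improves from $N^{-4/9}$ to $(\log N/N)^{4/5}$.

## 5. UNKNOWN NOISE DISTRIBUTION

The rule of Proposition 4.5 uses the vector $S$, which depends on the noise distribution. This can be avoided by applying the pairwise comparisons of (Lepski, 1990) to the vectors $S_j$. The resulting rule needs only the bound $\sigma$, and it is not told whether the noise is symmetric.

**Proposition 5.1.** Assume that:

- (i) The noise satisfies (A1), and $0<\gamma\le8/(8+n)$.
- (ii) $\hat M=M_{\hat\jmath}$, where $\hat\jmath$ is the largest $j\in[j_0,J]$ such that $\|S_{i'}-S_i\|_\infty\le2(C_0+1)\tau_i$ whenever $j_0\le i\le i'\le j$.

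Then, for every $0<s\le4$ and $L>0$,
$$\sup_{m\in\Sigma(s,L)}\mathrm{MSE}(m)\le C(N^{-\gamma}+\rho_N\log^2N).$$
The factor $\log^2N$ can be omitted if $\gamma\le\kappa s/(\kappa s+n)$. In particular, $\mathrm{MSE}(0)=O(N^{-\gamma})$.

**Proof** Use $G$, $j_1$ and $j_2$ from the preceding proof. On $G$, the triangle inequality gives $\hat\jmath\ge j_1$, so (19) still holds. The complement of $G$ and the case $\hat\jmath\le j_2$ are treated as before.

Suppose that $G$ occurs and $\hat\jmath>j_2$. Then $N_\kappa<N^\gamma$, so $\gamma>\kappa s/(\kappa s+n)$. For $\kappa=4$ this forces $s<2$. For either value of $\kappa$, Lemma 4.4(a) therefore gives
$$T_{j_2}\le C_0\tau_{j_2}+C\delta_{j_2}^{\kappa/2}\le C\tau_{j_2}.$$
By (ii), $T_j\le C\tau_{j_2}$ for all $j_2<j\le\hat\jmath$. By Lemma 4.4(b), each of these $O(\log N)$ blocks changes the bias by at most $C\delta_{j_2}$. Thus $b_{\hat M}^2\le C\rho_N\log^2N$. $\square$

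The extra factor cannot be removed in general, even if only the variance is unknown. A logarithmic cusp gives the prediction errors a nearly constant mean. In the loss curve this resembles a slightly larger noise variance, while the bias accumulates over all scales.

**Proposition 5.2.** Assume that:

- (i) $n=1$, $s>1/4$, $L>0$ and $4s/(4s+1)<\gamma\le1$.
- (ii) The noise is Gaussian.
- (iii) A loss rule, not depending on $\lambda$, has $\mathrm{MSE}(0)=O(N^{-\gamma})$ uniformly for $\lambda\in[1,2]$.

Then, for $\lambda=1$,
$$\sup_{m\in\Sigma(s,L)}\mathrm{MSE}(m)\ge c\,\rho_N\log^2N.$$

**Proof** Put $K=\lfloor\eta N_4\rfloor$ and $\delta=c_0(K/N)^s$, so that $\delta^2\asymp\rho_N$. Define
$$m(x)=\delta\,\Phi(x/|\varphi_K|),\qquad \Phi(u)=(1-\Psi(u))\log|u|.$$
The function $\Phi$ vanishes on $[-1,1]$, grows logarithmically, and has bounded derivatives of all positive orders. Since $\delta\log N\to0$, we have $m\in\Sigma(s,L)$ for small $c_0$.

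*The means.* We claim that, with $\nu=2\delta/3$,
$$\mu_k=-\nu+O\big(\delta(K/k)^{2/3}\big),\qquad k>K. \tag{20}$$
Put $u_i=\varphi_i/|\varphi_k|$, $t=|\varphi_K|/|\varphi_k|\asymp K/k$ and $F(u)=\Phi(u/t)+\log t$. The fit reproduces constants, so
$$\mu_k/\delta=F(1)-\sum_{i<k}\ell_{k-1}(\varphi_k,\varphi_i)F(u_i).$$
The function $F$ is even and equals $\log|u|$ for $|u|\ge2t$. In particular, $F(1)=O(t)$. Its supremum norm and total variation on $[-1,1]$ are $O(\log(2/t))$.

For $n=1$ the matrices $\Gamma_k$ converge at rate $1/k$. Expressing the limiting kernel in Legendre polynomials gives
$$k\,\ell_{k-1}(\varphi_k,\varphi_i)=1\pm3u_i+\tfrac52(3u_i^2-1)+O(1/k).$$
Replace the sum by an integral, and then $F$ by $\log|u|$. The total error is $O(t\log(2/t))=O(t^{2/3})$, and the resulting integral is
$$\int_0^1\big(\tfrac{15}2u^2-\tfrac32\big)\log u\,du=\tfrac23.$$
This proves (20).

*The bias.* Fix $\theta>0$ with $4s/(4s+1)+\theta<\gamma$. Since $b_K=0$, equations (9), (10) and (20) give
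$$b_M\ge c\delta\log(M/K)-C\delta\ge c'\delta\log N\qquad\text{for }M>KN^\theta.$$
By (11) and (14), $\hat m_M-b_M=o(\delta)$ uniformly over these $M$, with probability tending to one. As $m(0)=0$, it remains to show that $A=\{\hat M\le KN^\theta\}$ has $P_m(A)\le1/2$.

*The change of variance.* Let $Q$ be the law $Q_{0,K}$ for noise variance $1+\nu^2$. The constants in Lemmas 4.1 and 4.2 are uniform for $\lambda\in[1,2]$. Hence (iii) gives $Q(A)\le N^{-c}$, with $c$ independent of $\eta$.

Let $q_a$ and $\tilde q$ be the densities of $|Z+a|$ and $\sqrt{1+\nu^2}\,|Z|$, where $Z$ is standard normal. For $|a|\le1$ and $\nu\le1/4$, Taylor expansion gives
$$\frac{q_a(r)}{q_0(r)}=1+\frac{a^2}2(r^2-1)+O\big(a^4\exp(r^2/8)\big),$$
$$\frac{\tilde q(r)}{q_0(r)}=1+\frac{\nu^2}2(r^2-1)+O\big(\nu^4\exp(r^2/8)\big).$$
Since $\tilde q\ge q_0/2$, the $\chi^2$ bound yields
$$D(q_a\|\tilde q)\le C\big((a^2-\nu^2)^2+a^8+\nu^8\big).$$
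This also holds for $|a|>1$, where the divergence between the underlying normal laws is $O(a^2)$.

Now argue as in (15). The first $K$ outputs contribute $O(K\nu^4)$. For the remaining coordinates, use $a=\mu_k-\xi_k$ and (20). This gives
$$D(P_{m,K}\|Q)\le CK\delta^4+C\sum_{k>K}\Big(\delta^4(K/k)^{4/3}+\frac{\delta^2}k+\frac1{k^2}+\delta^8\Big)\le C\eta\log N+o(1),$$
where $N\delta^8\to0$ because $s>1/4$. By (7), $P_m(A)\le1/2$ for small $\eta$. $\square$

For symmetric noise, the constants in Proposition 5.1 depend on the distribution only through $\sigma$, so that rule satisfies (iii). In the scalar Gaussian case with unknown variance, the optimal order is therefore exactly
$$(\log N)^2\,(\log N/N)^{2s/(4s+1)}$$
whenever $1/4<s<2$ and $4s/(4s+1)<\gamma\le8/9$.

## 6. CONCLUSIONS

For a grid design, smoothness at most four, and noise satisfying (A1) and (A2), we have found the optimal worst-case rates of all neighborhood rules that use only the local least squares loss. With symmetric noise, no modification of the penalty in (2), and no other function of the loss curve, adapts to unknown smoothness. With asymmetric noise of known distribution, the same curve gives the best adaptive rates available to any estimator. Knowing only a bound on the noise scale costs at most a factor $\log^2N$.

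The lower bounds use functions that vary with $N$, and the constants in the asymmetric case are not uniform as the distribution approaches symmetry. Rules that also use fitted coefficients, kernel-weighted losses or validation data lie outside the class studied. The optimal rates for non-smooth symmetric noise, such as the uniform and Laplace distributions, and for regressors generated by a dynamical system, are not determined here.
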